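# Optimal Integration Schedules for Thermodynamic Variational Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Thermodynamic Variational Objective (TVO) bounds the log evidence by a Riemann sum over a schedule of temperatures. We determine how many temperatures are needed when the same values may be combined into any valid bound. Let $J$ be the symmetrized KL divergence between the approximate and true posteriors, let $\epsilon$ be the target gap, and put $\ell=\log(J/\epsilon)$. The Riemann sum needs $\Theta(J/\epsilon)$ points in the worst case, however they are placed. We prove that the optimal number is $\Theta(\sqrt{J\ell}+\ell^2)$ for schedules adapted to the model, and $\Theta(J/\log J+\ell^2)$ for schedules fixed in advance. We also prove that, for every individual model, the optimal number equals its thermodynamic length up to logarithmic factors. An explicit algorithm attains the adaptive rates. It chooses the number of points itself and needs no smoothness assumption, so first-order phase transitions are allowed.

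## 1 Introduction

Thermodynamic integration expresses the log evidence as the area under an increasing curve on the unit interval [4]. The TVO [2] turns this identity into a variational bound by taking a left Riemann sum at $d$ points, called an integration schedule. Schedules have been chosen by grid search [2], by moment spacing [3], and by Gaussian process bandits [1]. Nguyen et al. [1] argue that the schedule should follow the model during training, and they leave the adaptive choice of $d$ open.

That work raises three questions. How tight can a bound based on $d$ points be? How large should $d$ be for a given model? How much does a dynamic schedule gain over a static one?

For the Riemann sum the answers are discouraging. Its worst-case gap has order $1/d$, and adaptivity does not improve this order, as for monotone integrands in general [8]. Corrected trapezoidal and Simpson rules [5, 6] converge at higher polynomial rates, but with constants that depend on unknown derivatives. Chen et al. [7] change the integration path instead.

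Our main contribution is to answer the three questions for the tightest bound that the $d$ values can support. The table gives the worst-case number of points needed for a gap of $\epsilon$.

| | Static schedule | Dynamic schedule |
|---|---|---|
| Riemann sum | $\Theta(J/\epsilon)$ | $\Theta(J/\epsilon)$ |
| Tightest valid bound (Theorem 3) | $\Theta(J/\log J+\ell^2)$ | $\Theta(\sqrt{J\ell}+\ell^2)$ |

Beyond the worst case, we show that our algorithm is within logarithmic factors of the best schedule on *every* model, even when that schedule is chosen with full knowledge of the model.

The closest earlier result is due to Štefankovič, Vempala and Vigoda [9]. For annealing with samples, they proved a nearly quadratic separation between adaptive and fixed cooling schedules, and our square-root count of cells follows their convexity idea. Their lower bounds concern schedules that satisfy the variance condition of a particular estimator. Later work, such as [10], studies the total number of samples. Thermodynamic length is also known to govern the error of particular annealing methods [11, 12]. Our lower bounds apply to every way of using exact integrand values, including exploiting the exponentially small influence of distant temperatures. We know of no earlier bounds of this kind.

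We review the thermodynamic integrand in §2 and define optimal schedules in §3. We present and analyze our algorithm in §4, and state the matching lower bounds in §5. All proofs are in the appendices.

## 2 The Thermodynamic Integrand

Fix data $\mathbf x$, and let $\mu$ be the law of the log weight $u=\log\big(p_\theta(\mathbf x,\mathbf z)/q_\phi(\mathbf z|\mathbf x)\big)$ under $q_\phi$. We call a probability measure $\mu$ on $\mathbb R$ a *model* if $\int|u|(1+e^u)\,d\mu<\infty$. This says that both KL divergences between $q_\phi$ and the posterior are finite. Every such measure arises from some pair $(p_\theta,q_\phi)$, by taking $\mathbf z=u$. A minibatch with a shared schedule is also a model, obtained by summing its independent log weights.

For $\beta\in[0,1]$ define
$$Z(\beta)=\int e^{\beta u}d\mu,\qquad \psi=\log Z,\qquad d\pi_\beta=e^{\beta u-\psi(\beta)}d\mu,\qquad \eta(\beta)=\psi'(\beta)=\mathbb E_{\pi_\beta}[u].$$
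Then $\eta'(\beta)=\mathrm{Var}_{\pi_\beta}[u]\ge0$ and $\log p_\theta(\mathbf x)=\psi(1)=\int_0^1\eta$. For $0=\beta_0<\dots<\beta_d=1$, the TVO is $\sum_{j<d}(\beta_{j+1}-\beta_j)\eta(\beta_j)$.

The symmetrized KL divergence equals $\eta(1)-\eta(0)$ [3]. We write $\mathcal M_J$ for the models on which it is at most $J$. Querying the two endpoints supplies such a $J$. The *thermodynamic length* is
$$\Lambda=\int_0^1\sqrt{\eta'(\beta)}\,d\beta\le\sqrt J .$$
Throughout, $J\ge3$, $0<\epsilon\le1$ and $\ell=\log(J/\epsilon)$. All implied constants, and all constants written $c,C,C_1,C_2$, are absolute.

A uniform schedule gives a TVO gap of at most $J/d$. For $\mu=\mathcal N(0,J)$ we have $\eta(\beta)=J\beta$, so every schedule gives a gap of at least $J/(2d)$. This proves the first row of the table.

We use two further facts. First, $Z$ is analytic on the strip $0<\operatorname{Re}z<1$ and continuous on its closure, with
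$$|Z(z)|\le Z(\operatorname{Re}z).\tag{1}$$
Second, the Bhattacharyya distance along the path is
$$B(a,b):=-\log\int\sqrt{d\pi_a\,d\pi_b}=\tfrac12\int_a^b\min\{\beta-a,\,b-\beta\}\,\eta'(\beta)\,d\beta.\tag{2}$$
Indeed, both expressions equal $\frac12(\psi(a)+\psi(b))-\psi(\frac{a+b}2)$.

## 3 From Riemann Sums to Tightest Bounds

A schedule is a finite set $\boldsymbol\beta\subset[0,1]$. A bound computed from the values of $\eta$ on $\boldsymbol\beta$ must be valid for every model that produces those values. The smallest possible gap is therefore
$$\operatorname{gap}(\boldsymbol\beta,\mu)=\psi_\mu(1)-\inf\{\psi_\nu(1):\ \nu\text{ is a model with }\eta_\nu=\eta_\mu\text{ on }\boldsymbol\beta\}.$$
Bounding thermodynamic quantities by optimizing over positive measures goes back to Gordon [13], who used moments as the data.

We study three quantities:
$$d^*(\mu,\epsilon)=\min\{|\boldsymbol\beta|:\operatorname{gap}(\boldsymbol\beta,\mu)\le\epsilon\},\qquad d_{\rm dyn}(J,\epsilon)=\sup_{\mu\in\mathcal M_J}d^*(\mu,\epsilon),$$
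$$d_{\rm stat}(J,\epsilon)=\min\{|\boldsymbol\beta|:\operatorname{gap}(\boldsymbol\beta,\mu)\le\epsilon\text{ for all }\mu\in\mathcal M_J\}.$$
The first is the size of the best schedule in hindsight. Any scheduler that reports a valid bound with gap $\epsilon$ on $\mu$ must use at least $d^*(\mu,\epsilon)$ points, whether it works by grid search, bandit feedback or any other means.

## 4 Closing the Gap with Dynamic Schedules

Algorithm 1 splits the interval into cells and integrates over each with a high-order rule. A query returns a value $\tilde\eta(\beta)$ within $\delta$ of $\eta(\beta)$. There are two modes:

- *Gauss mode:* $\lambda=1/10$ and $\delta=\epsilon/8$.
- *Collocation mode:* $\lambda=\ell$ and $\delta=\epsilon e^{-16\ell}/8$.

> **Algorithm 1** Dynamic schedule with a certified gap
>
> Input: $J$, $\epsilon$, and a mode.
>
> 1. Let $K=\lceil\log_2(8J/\epsilon)\rceil$. Start with the cells $[2^{-k},2^{1-k}]$ for $2\le k\le K$, and their mirror images about $1/2$.
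> 2. While a cell $[m-h,m+h]$ has $h\big(\tilde\eta(m+3h)-\tilde\eta(m-3h)\big)>\lambda$, bisect it.
> 3. Let $N$ be the final number of cells, and let $n=\lceil\log_2(12Ne^{16\lambda}/\epsilon)\rceil$. On each cell $I$, compute an estimate $\hat\psi_I$ of $\int_I\eta$ from $n$ queries, as in §4.1.
> 4. Return $\mathcal L=2^{-K}\big(\tilde\eta(0)+\tilde\eta(1)\big)+\sum_I\hat\psi_I-\epsilon/2$.

### 4.1 Integrating over a Cell

On a final cell $I=[m-h,m+h]$, put
$$\bar\eta=\tfrac12\big(\tilde\eta(m-3h)+\tilde\eta(m+3h)\big),\qquad Y(s)=e^{-\bar\eta hs}\frac{Z(m+hs)}{Z(m)},\qquad a(s)=h\big(\eta(m+hs)-\bar\eta\big).$$
Then $Y(0)=1$, $Y'=aY$, and $\int_I\eta=2h\bar\eta+\log Y(1)-\log Y(-1)$.

**Gauss mode.** We let $\hat\psi_I$ be the $n$-point Gauss–Legendre rule for $\tilde\eta$ on $I$. It converges quickly because the test in step 2 certifies that $Z$ has no complex zeros near the cell. Using zero-free regions for fast approximation is a familiar idea [14]. Here the region is read off from the observed values.

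**Collocation mode.** The cells are now larger, and $\eta=Z'/Z$ may have poles close to them. Since $Y$ has no poles, we fit the linear equation $Y'=aY$ instead of integrating $\eta$. Let
$$s_j=\cos\frac{(2j-1)\pi}{2n},\qquad \tilde a_j=h\big(\tilde\eta(m+hs_j)-\bar\eta\big),\qquad \tau=h\delta+2^{-n}.$$
Among real polynomials $P(s)=1+\sum_{k=1}^np_k(s/2)^k$, minimize the ridge regression objective
$$\frac1n\sum_{j=1}^n\big(P'(s_j)-\tilde a_jP(s_j)\big)^2+\tau^2\sum_{k=1}^np_k^2.\tag{3}$$
Then set $\hat\psi_I=2h\bar\eta+\log P(1)-\log P(-1)$.

### 4.2 Convergence Analysis

**Theorem 1.** *For every $\mu\in\mathcal M_J$, both modes of Algorithm 1 return*
$$\log p_\theta(\mathbf x)-\epsilon\le\mathcal L\le\log p_\theta(\mathbf x).$$

*(a) Gauss mode makes $O\big(\ell\min\{\Lambda\log J,\sqrt J\}+\ell^2\big)$ queries, and $\mathcal L+\epsilon/2$ is a convex combination of the queried values.*

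*(b) Collocation mode makes $O(\sqrt{J\ell}+\ell^2)$ queries.*

Gauss mode has the same form as the TVO, a weighted average of integrand values, and it does not amplify estimation error. Collocation mode removes a factor $\sqrt\ell$ from the worst case, at the price of needing $O(\ell)$ accurate bits per value.

As an example, suppose $u$ takes only the values $0$ and $J$. The integrand can rise by nearly $J$ within a window of width $O(1/J)$, which is a first-order phase transition. Here $\Lambda\le\pi$, so Gauss mode uses $O(\ell^2)$ points wherever the transition lies.

## 5 Optimality

### 5.1 The Best Schedule for Each Model

**Theorem 2.** *For every $\mu\in\mathcal M_J$, every schedule with $\operatorname{gap}(\boldsymbol\beta,\mu)<2$ has at least $\Lambda/(30\sqrt{\log J})-2$ points. Consequently,*
$$\frac{\Lambda}{30\sqrt{\log J}}-2\ \le\ d^*(\mu,\epsilon)\ \le\ C\big(\Lambda\,\ell\log J+\ell^2\big).$$

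The upper bound is attained by Gauss mode, which does not know $\mu$. Thus the appropriate $d$ is the thermodynamic length up to logarithmic factors, and it can be found from the queries themselves. By contrast, the left and right Riemann sums always differ by at least $\Lambda^2/d$, by Cauchy–Schwarz.

### 5.2 Static and Dynamic Schedules

**Theorem 3.** *Uniformly in $J\ge3$ and $0<\epsilon\le1$,*
$$d_{\rm dyn}(J,\epsilon)=\Theta\big(\sqrt{J\ell}+\ell^2\big),\qquad d_{\rm stat}(J,\epsilon)=\Theta\Big(\frac J{\log J}+\ell^2\Big).$$
*Moreover, for every schedule with $d$ points there is a model $\mu\in\mathcal M_J$ with*
$$\operatorname{gap}(\boldsymbol\beta,\mu)\ge\frac J{32(d+2)}-4\log\big(7(d+2)\big).\tag{4}$$

A gap of one nat therefore costs $\Theta(\sqrt{J\log J})$ points dynamically and $\Theta(J/\log J)$ points statically. By (4), a static schedule with fewer than $cJ/\log J$ points cannot beat the worst-case gap of the uniform Riemann sum by more than a constant factor, however its values are used.

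## 6 Conclusion

We have determined the optimal size of static and dynamic integration schedules up to constants, and the optimal size for each model up to logarithmic factors. Dynamic scheduling gives a nearly quadratic saving, but only when the Riemann sum is replaced by a better rule.

Our results count integrand evaluations and concern certified bounds. They do not address the number of Monte Carlo samples or the variance of gradients, and we report no experiments. The lower bounds do not restrict methods that use more of each sample than its mean. If $\eta$ is estimated by reweighting a single set of importance samples, as in [1, 2], our theorems apply to the empirical law of the log weights. The quantity being bounded is then the IWAE estimate [20]. Optimizing the schedule jointly with the sampling cost remains open.

## 7 Broader Impact

Thermodynamic integration is also used for Bayesian model comparison and free energy calculations, where each temperature typically needs its own simulation. Theorem 1 certifies the discretization error in those settings, provided the simulated means are accurate. It also covers quantum systems. For Hermitian matrices $H_0$ and $H_1$, the function $\operatorname{tr}e^{H_0+\beta H_1}$ is the Laplace transform of a positive measure [19], and $\eta(\beta)$ is the thermal expectation of $H_1$.

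## A Proof of Theorem 1

### A.1 Counting the cells

Write $3I$ and $5I$ for the concentric enlargements of a cell $I$. Every initial cell has $3I\subset[0,1]$, and its halves inherit this property. Since $h\le1/8$ and $\delta\le1/8$, we have $4h\delta\le\lambda$. Hence every bisected cell satisfies
$$|I|\int_{3I}\eta'>\lambda.\tag{5}$$
On every final cell, monotonicity gives $|a|\le\lambda/2+h\delta\le\lambda$ on $[-3,3]$. Together with (1), this yields
$$|Y(z)|\le e^{3\lambda}\quad(|\operatorname{Re}z|\le3),\qquad Y(s)\ge e^{-\lambda}\quad(-1\le s\le1).\tag{6}$$

All cells are dyadic. Among those of length $2^{-k}$, the intervals $3I$ cover almost every point at most three times. By (5), at most $\min\{2^k,\,3J2^{-k}/\lambda\}$ of them are bisected. Summing over $k$ gives
$$N\le2K+7\sqrt{J/\lambda}.$$
In both modes it follows that $n=O(\ell)$. The algorithm makes $O(Nn)$ queries, which gives the count in (b) and the $\sqrt J$ count in (a).

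For the remaining count, let $\lambda=1/10$. Suppose $I$ is bisected and $5I=[b_0,b_1]\subset[0,1]$. By (2) and (5), $B(b_0,b_1)\ge1/20$. The curve $\beta\mapsto\sqrt{d\pi_\beta/d\mu}$ has speed $\frac12\sqrt{\eta'}$ in $L^2(\mu)$. Comparing its length with the distance between its endpoints gives
$$\int_{5I}\sqrt{\eta'}\ge2\sqrt{2(1-e^{-1/20})}>\tfrac12 .$$
At most four cells of each length have $5I\not\subset[0,1]$. So at most $10\Lambda+4$ cells of each length are bisected. By (5), bisection requires $2^k<10J$. Hence $N=O(\ell+\Lambda\log J)$.

### A.2 The error on a cell

**Lemma 1.** *In Gauss mode with exact values, $|\hat\psi_I-\int_I\eta|\le3\cdot2^{-n}$.*

*Proof.* Suppose $Y(z_0)=0$ with $|z_0|<3$. The Schwarz lemma and (6) give $1=|Y(0)|\le e^{0.3}|z_0|/3$, so $|z_0|>2$. Thus $\log Y=\sum_{k\ge1}c_kz^k$ is analytic on $|z|\le2$, with real part at most $0.3$. Carathéodory's inequality gives $|c_k|\le0.6\cdot2^{-k}$.

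The error equals that of the Gauss rule for $a(s)=\sum_k kc_ks^{k-1}$ on $[-1,1]$. The rule is exact below degree $2n$ and has error at most $2$ on any monomial. So the error is at most
$$1.2\sum_{k>2n}k2^{-k}=2.4(n+1)4^{-n}\le3\cdot2^{-n}.\qquad\square$$

**Lemma 2.** *In collocation mode, $P(\pm1)>0$ and $|\hat\psi_I-\int_I\eta|\le e^{16\lambda}\tau$.*

*Proof.* Here $\lambda\ge1$ and $\tau\le e^{-16\lambda}$. Put $E=e^{3\lambda}$.

By (6), the $k$th Taylor coefficient of $Y$ has modulus at most $E3^{-k}$. Let $Q$ be the Taylor polynomial of degree $n$. On $[-1,1]$,
$$|Y-Q|\le\tfrac12E3^{-n},\qquad |Y'-Q'|\le E2^{-n},\qquad |Q|\le E.$$
Since $Y'=aY$ and $|\tilde a_j-a(s_j)|\le h\delta$, every residual of $Q$ in (3) is at most $2\lambda E\tau$. Its coefficient vector in the basis $(s/2)^k$, $k\ge 1$, has norm at most $E$. Thus the minimum of (3) is at most $(3\lambda E\tau)^2$.

The minimizer $P$ therefore has root mean square residual at most $3\lambda E\tau$, and $\|p\|_2\le3\lambda E$. On $|z|\le5/3$, Cauchy–Schwarz gives $|P|\le5\lambda E$ and $|P'|\le12\lambda E$, and Cauchy's estimate gives $|Y'|\le E$. Hence the Wronskian $V=P'Y-PY'$ satisfies $|V|\le17\lambda E^2$ on this disc.

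The disc contains the Bernstein ellipse of parameter $3$. So the $k$th Chebyshev coefficient of $V$ is at most $34\lambda E^23^{-k}$ in modulus [18, Theorem 8.1]. Let $\tilde V$ be the interpolant of $V$ at the $s_j$, of degree less than $n$. By aliasing, $|V-\tilde V|\le102\lambda E^23^{-n}$ on $[-1,1]$.

At the nodes,
$$V(s_j)=Y(s_j)\big[P'(s_j)-\tilde a_jP(s_j)+(\tilde a_j-a(s_j))P(s_j)\big],$$
so these values have root mean square at most $8\lambda E^2\tau$. Gauss–Chebyshev quadrature is exact for $\tilde V^2$, so Cauchy–Schwarz gives $\int_{-1}^1|\tilde V|\le(\pi/\sqrt2)\,8\lambda E^2\tau$. Altogether, $\int_{-1}^1|V|\le222\lambda E^2\tau$.

Finally, $(P/Y)'=V/Y^2$ and $P(0)=Y(0)$. By (6), on $[-1,1]$,
$$|P/Y-1|\le222\lambda e^{8\lambda}\tau\le e^{14\lambda}\tau<\tfrac12 .$$
Taking logarithms at $\pm1$ bounds the error by $4e^{14\lambda}\tau\le e^{16\lambda}\tau$. $\square$

### A.3 Summing the errors

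With exact values, the two end intervals of length $2^{-K}$ contribute an error of at most $2^{-K}J\le\epsilon/8$.

In Gauss mode the cells contribute at most $3N2^{-n}\le\epsilon/4$. The weights are positive and sum to one, so inexact values add at most $\delta=\epsilon/8$.

In collocation mode the cells, together with the inexact endpoint values, contribute at most $e^{16\lambda}(\delta+N2^{-n})\le\epsilon/8+\epsilon/12$.

In both modes, $|\mathcal L+\epsilon/2-\psi(1)|\le\epsilon/2$. $\square$

With exact values, the algorithm behaves identically on every model that agrees with its queries. These queries include $0$ and $1$, so every such model lies in $\mathcal M_J$. The query counts therefore bound $d^*(\mu,\epsilon)$ from above.

## B Proof of Theorem 2

Adding points to a schedule cannot increase its gap. In all lower bounds we add $0$ and $1$, and write $n\le d+2$ for the resulting size. The alternative models we construct then lie in $\mathcal M_J$.

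### B.1 Two lemmas

**Lemma 3 (separation).** *Partition $\boldsymbol\beta$ into $\boldsymbol\beta_-\ni0$ and $\boldsymbol\beta_+\ni1$. Let $V_\pm$ be the span of the functions $e^{\beta u}$ and $ue^{\beta u}$ for $\beta\in\boldsymbol\beta_\pm$. Suppose that $v\in\mathbb R$ and $\rho\in(0,1)$ satisfy, for all $f\in V_-$ and $g\in V_+$,*
$$\int_{u>v}|f|\,d\mu\le\rho\int_{u\le v}|f|\,d\mu,\qquad\int_{u\le v}|g|\,d\mu\le\rho\int_{u>v}|g|\,d\mu.\tag{7}$$
*Then $\operatorname{gap}(\boldsymbol\beta,\mu)\ge\log(1/\rho)$.*

*Proof.* Put $\gamma=(1-\rho)/(1+\rho)$. In $L^1(\mu)$,
$$\|f+g\|\ge\int_{u\le v}(|f|-|g|)\,d\mu+\int_{u>v}(|g|-|f|)\,d\mu\ge\gamma(\|f\|+\|g\|).$$
So the functional $f+g\mapsto\gamma\int(f-g)\,d\mu$ is well defined on $V_-+V_+$ and has norm at most one. By Hahn–Banach, it is integration against a function $\chi$ with $|\chi|\le1$.

Let $d\nu=(1+\chi)\,d\mu/(1+\gamma)$. Then $(Z_\nu,Z_\nu')=(Z_\mu,Z_\mu')$ on $\boldsymbol\beta_-$, and $(Z_\nu,Z_\nu')=\rho\,(Z_\mu,Z_\mu')$ on $\boldsymbol\beta_+$. Thus $\nu$ is a model, $\eta_\nu=\eta_\mu$ on $\boldsymbol\beta$, and $\psi_\nu(1)=\psi_\mu(1)+\log\rho$. $\square$

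The next lemma is a form of the classical comparison principle for Descartes systems [15, 16]. Let $\varphi_0,\dots,\varphi_m$ be Laplace transforms $\varphi_i(y)=\int e^{yu}d\mu_i$, finite on $[0,1]$. Assume that the $\mu_i$ are nonzero positive measures carried by disjoint intervals, listed from right to left.

For strictly decreasing points $y_j$, all minors of the matrix $(\varphi_i(y_j))$ are positive. This follows by integrating the classical inequality $\det(e^{y_ju_i})>0$, which holds when both sequences are strictly decreasing [15].

**Lemma 4 (comparison).** *For $y_1>\dots>y_m$ in $[0,1]$, there is a unique function*
$$F_y=\varphi_0+\sum_{i=1}^m(-1)^ic_i(y)\varphi_i$$
*that vanishes at every $y_j$. Its coefficients $c_i(y)$ are positive. If $z_1>\dots>z_m$ lie in $[0,1]$ and $y_j<z_j$ for all $j$, then $c_i(y)\le c_i(z)$.*

*Proof.* Up to a positive factor, $F_y(t)$ is the determinant with rows $(\varphi_0,\dots,\varphi_m)$ evaluated at $t,y_1,\dots,y_m$. This proves existence and positivity, and uniqueness follows because the minors are nonzero. It also shows that $F_y$ has sign $(-1)^{j-1}$ on $(y_j,y_{j-1})$, with no upper restriction when $j=1$.

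Obtain $y'$ from $y$ by increasing $y_j$ within that interval. The difference $F_{y'}-F_y$ is a combination of $\varphi_1,\dots,\varphi_m$. It vanishes at $y'_l$ for $l\ne j$ and has sign $(-1)^j$ at $y_j'$. The inverse of $(\varphi_i(y_l'))_{i,l\ge1}$ has signs $(-1)^{i+l}$. So the coefficient of $\varphi_i$ in the difference has sign $(-1)^i$, which means $c_i(y')>c_i(y)$.

Now move $y_1$ to $z_1$, then $y_2$ to $z_2$, and so on. $\square$

### B.2 Completing the proof

**Step 1: many nearly disjoint distributions.** Put $t_1=0$. While $B(t_i,1)\ge3$, choose $t_{i+1}$ with $B(t_i,t_{i+1})=3$. By (2) this stops, say at $t_M$.

The points $t_i$ cut $[0,1]$ into at most $M$ intervals $[a,b]$, each with $B(a,b)\le3$. On such an interval let $w(\beta)=\min\{\beta-a,b-\beta\}+1/J$. Then
$$\Big(\int_a^b\sqrt{\eta'}\Big)^2\le\int_a^bw\eta'\int_a^b\frac1w\le7\cdot2\log(1+J/2)\le14\log J.$$
Thus $M\ge\Lambda/\sqrt{14\log J}$. Since $8\sqrt{14}<30$, it suffices to prove that $M\ge8n$ forces a gap of at least $2$. Assume $M\ge8n$.

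Let $v_i$ be the slope of the chord of $\psi$ over $[t_i,t_{i+1}]$, and put $v_0=-\infty$ and $v_M=\infty$. These numbers increase with $i$. The densities of $\pi_{t_i}$ and $\pi_{t_{i+1}}$ cross at $v_i$, so
$$\pi_{t_i}(u>v_i)+\pi_{t_{i+1}}(u\le v_i)=\int\min\{d\pi_{t_i},d\pi_{t_{i+1}}\}\le e^{-3}.$$
The disjoint intervals $A_i=(v_{i-1},v_i]$ therefore satisfy
$$\pi_{t_i}(A_i)\ge1-2e^{-3}.\tag{8}$$

**Step 2: a cut that avoids the schedule.** Let $X$ be the multiset containing each schedule point twice. Consider indices $k$ with $2n\le k\le M-2n$.

- Call $k$ *left-bad* if some interval $(t_{k+1-i},t_{k+1})$ with $i\ge1$ contains at least $i$ points of $X$.
- Call $k$ *right-bad* if some interval $(t_k,t_{k+i})$ with $i\ge1$ contains at least $i$ points of $X$.

Take the largest left-bad $k$, with witness $i$. Discard the indices $k-i+1,\dots,k$ and repeat. The witnessing intervals are disjoint, so at most $|X|=2n$ indices are left-bad. Likewise at most $2n$ are right-bad. There are at least $4n+1$ candidates, so we can fix a $k$ that is neither.

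No schedule point lies in $(t_k,t_{k+1})$. Let $\boldsymbol\beta_-$ consist of the points at most $t_k$, and let $\boldsymbol\beta_+$ be the rest. List the elements of $X$ that lie in $\boldsymbol\beta_-$ as $y_1\ge\dots\ge y_m$. Then $m\le k$ and $y_i\le t_{k+1-i}$.

**Step 3: verifying (7).** We take $v=v_k$ and $\rho=e^{-2}$. Let $\varphi_0$ be the Laplace transform of $\mu$ restricted to $(v_k,\infty)$. For $1\le i\le m$, let $\varphi_i$ be that of $\mu$ restricted to $A_{k+1-i}$. Put
$$G=\varphi_0+\rho\sum_{i=1}^m(-1)^i\varphi_i.$$
By (8), for $0\le i\le m$,
$$(-1)^i\,\frac{G(t_{k+1-i})}{Z(t_{k+1-i})}\ge\rho(1-2e^{-3})-2e^{-3}>0.$$
So $G$ has zeros $z_i\in(t_{k+1-i},t_{k+2-i})$ for $1\le i\le m$. Hence $c_i(z)=\rho$ and $z_i>y_i$.

Move one copy of each doubled point slightly to the right, so that the $y_i$ are distinct and still satisfy $y_i<z_i$. Lemma 4 gives $c_i(y)\le\rho$.

For $u>v_k$, apply Lemma 4 with $\varphi_0(t)$ replaced by $e^{tu}$, and call the resulting coefficients $c_i(y;u)>0$. By linearity, $\int_{u>v_k}c_i(y;u)\,d\mu(u)=c_i(y)$. Every $f$ in the span of the functions $e^{y_ju}$ satisfies
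$$f(u)=-\sum_{i=1}^m(-1)^ic_i(y;u)\int_{A_{k+1-i}}f\,d\mu\qquad(u>v_k).$$
Taking absolute values and integrating over $u>v_k$ proves the first inequality in (7) for these $f$.

Now let the doubled points merge. Difference quotients of $e^{\beta u}$ converge to $ue^{\beta u}$ in $L^1(\mu)$, being dominated by $|u|(1+e^u)$. So the inequality holds on all of $V_-$.

The second inequality in (7) follows by reversing the order of both $u$ and the temperatures, since $k$ is not right-bad. Lemma 3 now gives a gap of at least $2$. $\square$

## C Proof of Theorem 3

The dynamic upper bound is Theorem 1(b). In §C.1 and §C.2 we show that $d_{\rm dyn}\ge c\sqrt{J\ell}$ and $d_{\rm dyn}\ge c\log^2(1/\epsilon)$. Since $\log^2J=O(\sqrt J)$, these give the dynamic lower bound. Because $d_{\rm stat}\ge d_{\rm dyn}$, they also give the static $\ell^2$ term. The static bounds are completed in §C.3 and §C.4.

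An empty schedule has infinite gap, so we may assume $d\ge1$ and hence $n\le3d$.

**Lemma 5.** *Given $n$ real points and $D>0$, call $y$ sparse if its $j$th nearest point is at distance at least $j/D$ for every $j$. The set of non-sparse $y$ has measure at most $4n/D$.*

*Proof.* Each non-sparse $y$ is the center of an open interval of length $2j/D$ that contains at least $j$ of the points. Any compact set of such $y$ has a finite cover by these intervals in which no point is covered more than twice. The total length of that cover is at most $4n/D$. $\square$

### C.1 A Gaussian model needs $c\sqrt{J\ell}$ points

Let $\mu=\mathcal N(0,J)$ and $L=\sqrt J$, and let $\gamma$ be the standard normal density. Under $\pi_\beta$, the variable $u/L$ has law $\mathcal N(L\beta,1)$.

Put $s_j=L\beta_j$ and $D=\max\{1,8n/L\}$. By Lemma 5, the sparse points in $[0,L]$ for the $s_j$ have measure at least $L/2$. They therefore contain a $1$-separated set $\mathcal Y$ with $|\mathcal Y|\ge L/4$. For $y\in\mathcal Y$ define
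$$F_y(y+z)=e^{-z^2/4}\prod_j\Big(1-\frac{z^2}{(s_j-y)^2}\Big)^2.$$
This function is entire, is nonnegative on $\mathbb R$, and vanishes at every $s_j$.

Sparsity and the product formulas for $\sin$ and $\sinh$ give two bounds on the squared product. It is at most $e^{2\pi D|z|}$ in modulus. For real $|z|\le1/(2D)$, it is at least $(2/\pi)^2$. In particular, $\int_0^LF_y\ge c/D$.

Define the real function $f_y(s)=\int F_y(s+iv)\gamma(v)\,dv$. The growth bound gives
$$|f_y(y+s)|+F_y(y+s)\le e^{CD^2}e^{-s^2/8}\qquad(s\in\mathbb R).\tag{9}$$
A standard complex Gaussian is rotation invariant, so the mean value property gives $f_y*\gamma=F_y$. In particular, $\int f_y=\int F_y>0$.

Let $g_y(s)=\int_s^\infty f_y$. Whichever side of $y$ the point $s$ lies on,
$$g_y(s)\ge-\int_{|r|\ge|s-y|}|f_y(y+r)|\,dr.$$
By (9) and the separation of $\mathcal Y$, there is a $\kappa=e^{-C_1D^2}$ such that
$$\kappa\sum_yg_y\ge-1,\qquad\kappa\sum_y\int_L^\infty F_y\le1.$$

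Define a model by $d\nu\propto\big(1+\kappa\sum_yg_y(u/L)\big)\,d\mu$. Then
$$\frac{Z_\nu(\beta)}{Z_\mu(\beta)}=\frac{R(L\beta)}{R(0)},\qquad\text{where }R(s)=1+\kappa\sum_y\int_s^\infty F_y.$$
Since $R'(s_j)=0$, the two integrands agree on $\boldsymbol\beta$. Also $1\le R(L)\le2$ and $R(0)-R(L)\ge c\kappa L/D$. Hence
$$\operatorname{gap}(\boldsymbol\beta,\mu)\ge\log\frac{R(0)}{R(L)}\ge\log\big(1+Le^{-C_2D^2}\big).$$

A gap of at most $\epsilon\le1$ forces $C_2D^2\ge\log(L/(2\epsilon))\ge\ell/2-1$. If $\ell$ exceeds a suitable constant, then $D>1$, so $n=DL/8\ge c\sqrt{J\ell}$. Otherwise $J\ell$ is bounded and $d\ge1$ suffices.

### C.2 A heavy-tailed model needs $c\log^2(1/\epsilon)$ points

We adapt the Blaschke product argument behind root-exponential rates in rational approximation [17]. Under $\mu$, let $-u$ have density $\omega(v)=2(1+v)^{-3}$ on $v>0$. Then $\eta(0)=-1$ and $\eta(1)<0$, so $\mu\in\mathcal M_J$. Also $(\omega*\omega)(v)\le2\omega(v/2)\le16\omega(v)$.

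Taking the product over the positive schedule points, put
$$\Pi(z)=\prod_j\frac{z-\beta_j}{z+\beta_j},\qquad F(z)=\frac{z^2\,\Pi(z)^2}{(1+z)^5}.$$
This rational function has all its poles in the left half-plane and is $O(|z|^{-3})$. Hence
$$F(z)=\int_0^\infty e^{-zv}f(v)\,dv,\qquad f(v)=\frac1{2\pi}\int F(iy)e^{ivy}\,dy,\qquad f(0)=0.$$
From $|F(iy)|\le(1+y^2)^{-3/2}$ we get $|f'|\le C$, so $|f(v)|\le Cv$.

Write $\Pi(iy)^2=e^{i\vartheta(y)}$. Then $|\vartheta'|\le2n/|y|$ and $|\vartheta''|\le4n/y^2$. The factor $z^2$ cancels these singularities, so the second derivative of $y\mapsto F(iy)$ has $L^1$ norm at most $Cn^2$. Two integrations by parts give $|f(v)|\le Cn^2/v^2$.

Thus $\sigma(v)=f(v)/v$ satisfies $|\sigma|\le Cn^2\omega$. Choose $\kappa=c/n^2$ so that $|\kappa\,\omega*\sigma|\le\omega/2$. Under $\nu$, let $-u$ have density proportional to $\omega+\kappa\,\omega*\sigma$. Then $Z_\nu/Z_\mu=R/R(0)$, where
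$$R(\beta)=1+\kappa\int_0^\infty e^{-\beta v}\sigma(v)\,dv\in[\tfrac12,\tfrac32],\qquad R'=-\kappa F.$$
The function $F$ vanishes on $\boldsymbol\beta$, so the integrands agree there. The gap is therefore at least $\log(R(0)/R(1))\ge\frac23\kappa\int_0^1F$.

Each factor of $\Pi$ has modulus at most one on $(0,\infty)$, and
$$\int_0^\infty\log\Big|\frac{x-\beta_j}{x+\beta_j}\Big|\,\frac{dx}x=-\frac{\pi^2}2.$$
Jensen's inequality, with $T=\sqrt n$, gives
$$32\int_0^1F\ge e^{-3T}\int_{e^{-T}}^1\Pi(x)^2\,\frac{dx}x\ge Te^{-3T-\pi^2n/T}\ge e^{-13\sqrt n}.$$
So the gap is at least $e^{-C\sqrt n}$, and a gap of $\epsilon$ requires $n\ge c\log^2(1/\epsilon)$.

### C.3 The static lower bound

Apply Lemma 5 with $D=8n$ to find a sparse $y\in(0,1)$. Define $d\mu\propto e^{-yu}\,du$ on $[-J/2,J/2]$. Its support has width $J$, so $\mu\in\mathcal M_J$. We apply Lemma 3 with the schedule split at $y$ and with $v=0$.

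Put $b=1/(16n)$. The points to the left of $y$ are $y-r_j$, where $r_1<r_2<\cdots$ and $2bj\le r_j\le1$. For $f\in V_-$, write $f(u)e^{-yu}=F(u+J/2)$. Then $F(t)$ is a combination of the functions $e^{-r_jt}$ and $te^{-r_jt}$. For nonzero $f$, normalize so that $\int_0^\infty|F|=1$.

The transform $\hat F(z)=\int_0^\infty e^{-zt}F(t)\,dt$ is rational and vanishes at infinity. Its poles lie at the points $-r_j$ and have order at most two. It is bounded by one on the imaginary axis. The maximum principle therefore gives
$$|\hat F(z)|\le\prod_j\Big|\frac{z-r_j}{z+r_j}\Big|^2\qquad(\operatorname{Re}z\le0).$$

Consider the circle with diameter $[-1/b,-b]$. It encloses all the poles and has radius at most $8n$. A real Möbius map sends it to a circle symmetric about the real axis, so each ratio $|z-r_j|/|z+r_j|$ is largest at one of its two real points. At both points the ratio is at most $(2j+1)/(2j-1)$. Thus $|\hat F|\le(2n+1)^2\le9n^2$ on the circle.

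Inverting the transform along this circle gives $|F(t)|\le72n^3e^{-bt}$. Hence
$$\int_{J/2}^\infty|F|\le1152\,n^4e^{-J/(32n)}\le\rho/2,\qquad\text{where }\rho=(7n)^4e^{-J/(32n)}.$$
If $\rho<1$, then $\int_0^{J/2}|F|\ge1/2$, which proves the first inequality in (7). The second follows by reflection. Lemma 3 gives
$$\operatorname{gap}(\boldsymbol\beta,\mu)\ge\frac J{32n}-4\log(7n),$$
and this is trivially true if $\rho\ge1$. This proves (4). A gap of at most one then requires $d\ge cJ/\log J$.

### C.4 The static upper bound

Put $\ell'=\log(10J/\epsilon)$ and $m=\lceil5\ell'\rceil$. Take $n=\lceil C(J/\log J+\ell^2)\rceil$ and $H=\frac1{48}n\log n$, with $C$ large enough that
$$n\ge8^4,\qquad H\ge4J,\qquad H/\sqrt n\ge2\pi\ell'.$$
The schedule consists of three groups of points:

- the grid $\{0,1/n,\dots,1\}$;
- the points $2^{-j/m}$, for integers $j\ge0$, that are at least $\epsilon/(8J)$;
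- the mirror images of the second group.

It has $O(J/\log J+\ell^2)$ points.

Let $\mu\in\mathcal M_J$, and let $\nu$ have the same integrand values on this schedule. We show that
$$|\eta_\mu(x)-\eta_\nu(x)|\le\epsilon/2\qquad\text{for }\epsilon/(4J)\le x\le1/2.\tag{10}$$
The mirrored range is symmetric. On the two remaining end intervals, $|\eta_\mu-\eta_\nu|\le J$. Integrating then gives $|\psi_\mu(1)-\psi_\nu(1)|\le\epsilon$, as required.

**A bounded Wronskian.** For either model, put $\bar u=u-\psi(1)$. Then $\mathbb E_{\pi_0}e^{\bar u}=\mathbb E_{\pi_1}e^{-\bar u}=1$, so $\mathbb E_{\pi_0}\bar u_+\le1$ and $\mathbb E_{\pi_1}\bar u_-\le1$. Since $\pi_\beta$ is stochastically increasing in $\beta$,
$$\mathbb E_{\pi_\beta}|\bar u|\le\mathbb E_{\pi_0}\bar u_-+\mathbb E_{\pi_1}\bar u_+\le J+2.$$
Also $|\psi_\mu(1)-\psi_\nu(1)|\le J$. Therefore
$$W(z)=Z_\mu'(z)Z_\nu(z)-Z_\mu(z)Z_\nu'(z)=\iint(u-u')e^{z(u+u')}\,d\mu(u)\,d\nu(u')$$
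satisfies $|W(z)|\le5J\,Z_\mu(\operatorname{Re}z)Z_\nu(\operatorname{Re}z)$ on the closed strip. It vanishes on the schedule.

Fix $x$ as in (10), and define
$$w(\zeta)=\frac{W(x+\zeta)\,e^{-(\eta(0)+\eta(1))\zeta}}{5J\,Z_\mu(x)Z_\nu(x)}.$$
Writing $\xi=\operatorname{Re}\zeta$, we have $|w(\zeta)|\le e^{J|\xi|}$. Moreover $5Jw(0)=\eta_\mu(x)-\eta_\nu(x)$. It remains to prove $|w(0)|\le e^{-\ell'}$.

**Case 1: $x<2\pi\ell'/H$.** Then $Jx\le2\ell'$. The interval $[x/2,x]$ contains at least $m$ schedule points. Jensen's formula on $|\zeta|\le x$ gives
$$|w(0)|\le e^{Jx}2^{-m}\le e^{-\ell'}.$$

**Case 2: $x\ge2\pi\ell'/H$.** For each grid point $x+r$ with $n^{-1/2}\le r\le1/4$, let
$$b_r(\zeta)=\frac{\sin\pi(\zeta-r)}{\sin\pi(\zeta+r)}.$$
In the strip $0\le\xi\le1/2$, this function has one zero, at $r$. Its modulus equals one on the boundary and tends to one at infinity. The Phragmén–Lindelöf principle gives $|w|\le e^{J\xi}\prod_r|b_r|$ in this strip.

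For $|\zeta|\le r$ and $\xi\ge0$,
$$1-|b_r(\zeta)|^2=\frac{\sin(2\pi\xi)\sin(2\pi r)}{|\sin\pi(\zeta+r)|^2}\ge\frac{16\,\xi r}{\big(4r\sinh(\pi/2)\big)^2}\ge\frac\xi{6r}.$$
So $\log|b_r(\zeta)|\le-\xi/(12r)$. The sum of $1/r$ over these grid points is at least $n\log(\sqrt n/8)\ge\frac14n\log n$.

Put $\varrho=\min\{x,n^{-1/2}\}$. On the whole circle $|\zeta|=\varrho$ we now have $\log|w|\le J|\xi|-H\xi_+$. Averaging the subharmonic function $\log|w|$ over this circle gives
$$\log|w(0)|\le\frac\varrho\pi(2J-H)\le-\frac{H\varrho}{2\pi}\le-\ell'.$$
This proves (10) and completes the proof of Theorem 3. $\square$
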